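# DECONVOLUTION FROM A FINITE WINDOW: THE VISIBLE REGION OF THE POSITION-FREQUENCY PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on the whole real line is convolved with a known kernel $g$, and the result is observed with noise at $2n$ points of a window $[-T,T]$. We determine which part of $f$ can be recovered when the Fourier transform of $g$ decays like $\exp(-c|u|^\beta)$, $\beta\ge1$, and the window is fixed or grows slowly. The answer is a zero-one law. There is an explicit region of the position-frequency plane inside which one linear estimator recovers $f$, and outside which no estimator improves on the null one. For a Gaussian kernel and a fixed window, this region is an ellipse of area $2\pi\log n/\log\log n$. Under an additional condition on $g$, we deduce the minimax risk over Sobolev balls, with its exact constant, inside and outside the window. It is attained adaptively. For $\beta>1$ and a fixed window, the usual deconvolution rate is unattainable, even at the center of the window. For $\beta=1$ the usual rate survives, with a constant given by an elliptic integral.

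**Key words:** Convolution model; Exact minimax constant; Hardy spaces; Potential theory; Supersmooth kernel

**AMS Classification:** 62G08 - 62C20 - 30H10

## 1. Introduction

We observe
$$y(x_j)=h(x_j)+\varepsilon_j,\qquad h=f\star g,\qquad x_j=jT/n,\qquad j=-n,\dots,n-1,\tag{1}$$
where $g$ is known, $f\in\mathbb L^2(\mathbb R)$ is unknown, and the $\varepsilon_j$ are i.i.d. $\mathcal N(0,\sigma^2)$. This is the model of Sacko (2022). Its distinctive feature is that $f$ lives on $\mathbb R$ while the data are confined to $[-T,T]$.

In standard deconvolution, the kernel only limits the frequencies that can be recovered. If $|g^*(u)|\approx e^{-c|u|^\beta}$, the limit is $U_n=(\log n/2c)^{1/\beta}$, and the risk over a Sobolev ball of regularity $s$ has order $U_n^{-2s}$; see Fan (1991), and Efromovich (1997) and Butucea and Tsybakov (2008) for sharp results. In regression on the line, Bissantz and Birke (2009) and Hildebrandt et al. (2014) let the design expand so that its truncation is negligible.

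Sacko (2022) keeps $T$ fixed and uses the Hermite basis $(\varphi_j)$. For a Gaussian kernel, his Proposition 3.4 gives the usual rate $(\log n)^{-s}$. It rests on his assumption (A0), which bounds from below the eigenvalues of a Hermite Gram matrix. However, the $j$-th diagonal entry of that matrix is at most $2T\|\varphi_j\|_\infty^2$, which tends to $0$. So (A0) requires $T\to\infty$, as in his Appendix B, and the effect of the window remains to be determined.

Whether $h|_{[-T,T]}$ determines $f$ at all is the classical type problem; see Borichev and Sodin (2011). It does not for ordinary smooth kernels, nor for $\beta<1$: take for $h$ a suitable Gevrey function supported off the window, and set $f^*=h^*/g^*$. We therefore study $\beta\ge1$.

The closest quantitative results that we know are the following. Widom (1964) found the logarithmic asymptotics of the singular values of $f\mapsto h|_{[-T,T]}$ for fixed $T$. This says how many components of $f$ are recoverable, but not which ones. Demanet and Townsend (2019) obtained optimal exponents for extrapolating an analytic function from an interval. Batenkov et al. (2019) treated the dual problem, with $f$ compactly supported and $\beta\ge2$, by weighted potential theory. The scale $(\log n/\log\log n)^{1/\beta}$ already appears in their work.

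We identify the recoverable components: they fill an explicit region of the position-frequency plane (Theorem 3.1). Exact minimax risks follow (Theorems 4.1 and 4.2).

The proof uses three classical ideas. The first is the angle between past and future of Helson and Szegő (1960) and Helson and Sarason (1967), together with the finite-interval decompositions of Krein and de Branges (see Dym and McKean (1976)). The second is the equilibrium problem of Mhaskar, Saff and Rakhmanov (see Saff and Totik (1997)). The third is the non-analytic extension of a phase, as in McLaughlin and Miller (2006). The new step is to choose, through an equilibrium problem involving both the window and the noise level, a weight for which the two unobserved halves of $h$ are almost orthogonal.

The paper is organized as follows. Section 2 defines the visible region. Section 3 states the zero-one law, and Section 4 gives minimax risks and examples. Proofs are in Section 5, and technical lemmas are proved in the Appendix.

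## 2. Framework and visible region

**2.1. Notations.** We write $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$ norm and for operator norms, $|\cdot|$ for the Euclidean norm, and $f^*(u)=\int e^{iux}f(x)dx$. For $s,L>0$,
$$W^s(L)=\Big\{f:\int(1+u^2)^s|f^*(u)|^2du\le L\Big\}.$$
A *filter* is an even $C^\infty$ function $\alpha:\mathbb R\to[0,1]$. We define $\alpha_af$ by $(\alpha_af)^*(u)=\alpha(u/a)f^*(u)$. We set $\Lambda=\frac12\log n$.

**2.2. Assumptions.** Fix $c>0$ and $\beta\ge1$.

**(A1)** $g$ is real and $g^*=we^{-Q}$. The function $Q\ge0$ is even and $C^\infty$, with $Q(u)\sim c|u|^\beta$ and $Q^{(j)}(u)=O(|u|^{\beta-j})$ at infinity for all $j$. The function $w$ is continuous, $w$ and $1/w$ are bounded, and for large $|u|$, $w$ is $C^\infty$ with $w^{(j)}(u)=O(|u|^{-j})$.

**(A2)** $T=T_n\ge T_0>0$, and $T_n/(\log n)^{1-1/\beta}$ has a finite limit.

**(A3)** If $\beta>1$, $w$ is $C^\infty$ on $\mathbb R$. If $\beta=1$, $1/g^*$ extends to an entire function, and $g^*(u)/g^*(u+iy)$ is bounded on every strip $|y|\le Y$.

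Assumption (A2) covers every fixed window. Gaussian, logistic and hyperbolic secant kernels satisfy (A1) and (A3), as do convolutions of a Gaussian with a Gamma density. Cauchy, Student, Voigt and symmetric stable kernels of index at least $1$ satisfy (A1). We use (A3) only for upper bounds with a rate.

**2.3. The visible region.** For $0\le k<1$, set
$$R_k(t)=|(1-t^2)(1-k^2t^2)|^{1/2},\qquad q_k(t)=\frac{|t|^\beta}{\sqrt{1-k^2t^2}},$$
and define
$$\tau(k)=\frac{2\beta k}{\pi}\int_0^1\frac{t^\beta dt}{R_k(t)},\qquad \ell(k)=1+\frac{2\beta}{\pi}\int_1^{1/k}\!\!\int_0^1\frac{t^\beta}{v^2-t^2}\frac{R_k(v)}{R_k(t)}\,dt\,dv,$$
$$\chi_k(v)=\frac{2\beta}{\pi}R_k(v)\int_0^1\frac{q_k(t)-q_k(v)}{t^2-v^2}\frac{dt}{\sqrt{1-t^2}},\qquad |v|\le1.$$
Let $\gamma_\beta=2\Gamma(\frac{\beta+1}2)/(\sqrt\pi\,\Gamma(\frac\beta2))$, and let $\mathbf K(k)=\int_0^1dt/R_k(t)$ be the complete elliptic integral.

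**Lemma 2.1.**

*(i) On $(0,1)$, $\tau$ increases continuously from $0$ to $\infty$, and $\ell$ decreases continuously from $\infty$ to $1$. As $k\to0$, $\tau(k)\sim\gamma_\beta k$ and $\ell(k)\sim\gamma_\beta\log(1/k)$.*

*(ii) The map $(k,v)\mapsto\chi_k(v)\in[0,\infty]$ is continuous. It vanishes exactly at $v=\pm1$, and is infinite exactly when $\beta=1$ and $v=0$. For $0\le r<\chi_k(0)$, the equation $\chi_k(v)=r$ has a unique solution $v_k(r)$ in $(0,1]$.*

*(iii) If $\beta=1$, then*
$$\tau(k)=\tfrac2\pi\operatorname{artanh}k,\qquad \ell(k)=\tfrac2\pi\mathbf K(\sqrt{1-k^2}),\qquad \chi_k(v)=\tfrac2\pi\operatorname{artanh}\sqrt{\tfrac{1-v^2}{1-k^2v^2}}.$$

Define a frequency scale $a_n$, a position scale $b_n$ and a shape parameter $k_n\in(0,1)$ by
$$b_n=ca_n^{\beta-1},\qquad b_n\,\tau(k_n)=T,\qquad a_nb_n\,\ell(k_n)=\Lambda.\tag{2}$$
These equations give $T\Lambda^{1/\beta-1}=c^{1/\beta}\tau(k_n)\ell(k_n)^{1/\beta-1}$. By Lemma 2.1(i) they have a unique solution, and by (A2), $k_n$ tends to some $\kappa\in[0,1)$. Since $1/k_n\le Cb_n/T_0$, the same lemma gives $a_nb_n\le\Lambda\le Ca_nb_n\log(2+b_n)$. Thus $\log a_n\sim\beta^{-1}\log\log n$.

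**Definition 2.1.** *Let $\Omega=\{(\xi,v):|v|\le1,\ |\xi|\le\chi_\kappa(v)\}$. The visible region is the set of positions and frequencies $(x,u)=(b_n\xi,a_nv)$ with $(\xi,v)\in\Omega$.*

## 3. A zero-one law for the recovery of $f$

**3.1. Estimation procedure.** Let $\Phi f=(f\star g(x_j))_{-n\le j<n}$, and let $\Phi^t$ be its adjoint, so that $\Phi^tz=\sum_jz_jg(x_j-\cdot)$. We use the ridge estimator
$$\widehat f=\Phi^t(\Phi\Phi^t+\rho_nI_{2n})^{-1}\vec y,\qquad\rho_n=e^{\sqrt{\log n}},\tag{3}$$
where $\vec y$ is the vector of observations.

**3.2. Main result.** Given a closed interval $I$ and a filter $\alpha$, set
$$\Pi_nf=\mathbf 1_{b_nI}\,\alpha_{a_n}f.$$
This is the part of $f$ with positions in $b_nI$ and frequencies in $a_n\operatorname{supp}\alpha$.

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If $I\times\operatorname{supp}\alpha$ is a compact subset of the interior of $\Omega$, then*
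$$\sup_{\|f\|\le1}\mathbb E\|\Pi_n(\widehat f-f)\|^2\to0.$$
*If in addition (A3) holds and $\alpha=1$ near $0$, this risk is $O((\log n)^{-N})$ for every $N$.*

*(ii) If $I\times\operatorname{supp}\alpha$ does not meet $\Omega$, there are $\eta_n\to0$ with the following property. For every real $\phi$ of norm $1$ supported in $b_nI$, there is a real $f$ such that*
$$\|f-\alpha_{a_n}\phi\|+|\Phi f|\le\eta_n,\qquad\operatorname{supp}(f-\alpha_{a_n}\phi)^*\subset[-2a_n,2a_n].\tag{4}$$
*Consequently, with the infimum taken over all estimators,*
$$\inf_{\widetilde f}\sup_{\|f\|\le1}\mathbb E\|\Pi_n(\widetilde f-f)\|^2=\|\Pi_n\|^2-o(1).$$

The quantity $\|\Pi_n\|^2$ is the maximal risk of the null estimator. By (4), every signal located outside the region is close to one whose data are indistinguishable from pure noise.

One might have expected the rectangle $[-T,T]\times[-U_n,U_n]$. In fact low frequencies are visible beyond the window, while frequencies between $a_n=U_n\ell(k_n)^{-1/\beta}$ and $U_n$ are visible nowhere. Their trace on the window is far above the noise level, but it can be cancelled by a small low-frequency perturbation of $f$.

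## 4. Exact minimax risk

**4.1. Risk on an interval.**

**Theorem 4.1.** *Assume (A1) to (A3). Let $I_n$ be compact intervals with lengths bounded away from $0$, such that $\max_{x\in I_n}|x|/b_n\to r<\chi_\kappa(0)$. Set $u_n=a_nv_\kappa(r)$. Then, for all $s,L>0$,*
$$\inf_{\widetilde f}\sup_{f\in W^s(L)}\mathbb E\int_{I_n}(\widetilde f-f)^2\ \sim\ \frac L{2\pi}\,u_n^{-2s}.\tag{5}$$
*This risk is attained by a filtered version of $\widehat f$ that does not depend on $s$, $L$ or $\sigma$. The lower bound holds without (A3).*

**4.2. Risk on the whole line.** Under a moment condition, as in Proposition 3.4 of Sacko (2022), we also obtain the global risk.

**Theorem 4.2.** *Assume (A1) to (A3) with $\beta>1$. Let $\nu>s/(\beta-1)$ be an integer and let $L'>0$. Then*
$$\inf_{\widetilde f}\ \sup_{f\in W^s(L),\ \|x^\nu f\|\le L'}\mathbb E\|\widetilde f-f\|^2\ \sim\ \frac L{2\pi}\,a_n^{-2s}=\ell(k_n)^{2s/\beta}\,\frac L{2\pi}\,U_n^{-2s}.$$
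*This risk is attained by an estimator that does not depend on $s,\nu,L,L'$ or $\sigma$.*

The window thus costs exactly the factor $\ell(k_n)^{2s/\beta}$. This factor is bounded if and only if the limit in (A2) is positive. For a Gaussian kernel, the rate $(\log n)^{-s}$ requires $T\gtrsim\sqrt{\log n}$. For fixed $T$, the minimax rate is $(\log n/\log\log n)^{-s}$.

**4.3. Examples for a fixed window.** For the $\mathcal N(0,\theta^2)$ kernel, $\kappa=0$ and $\chi_0(v)=2\sqrt{1-v^2}$. To first order, the visible region is the ellipse
$$\frac{x^2}{\theta^2}+\theta^2u^2\le\frac{2\log n}{\log\log n}.$$

For $\beta=1$, we have $b_n=c$ and $\kappa=\tanh(\pi T/2c)$. The region is $|u|\le u_n(x)$, where
$$u_n(x)=\frac{\pi\log n}{4c\,\mathbf K\big(1/\cosh\frac{\pi T}{2c}\big)}\left(1+\frac{\sinh^2(\pi x/2c)}{\cosh^2(\pi T/2c)}\right)^{-1/2}.\tag{6}$$
As a check, its area divided by $2\pi$ is $\mathbf K(\kappa)\log n/(\pi\mathbf K(\sqrt{1-\kappa^2}))$. This agrees with the number of singular values above $n^{-1/2}$ given by Widom (1964).

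| Kernel | Usual cut-off $U_n$ | Cut-off $u_n$ in (5) |
|---|---|---|
| $\mathcal N(0,\theta^2)$ | $\theta^{-1}\sqrt{\log n}$ | $\theta^{-1}\sqrt{2\log n/\log\log n}$ |
| $\beta>1$ | $(\log n/2c)^{1/\beta}$ | $\Big(\dfrac{\beta\log n}{2c\gamma_\beta(\beta-1)\log\log n}\Big)^{1/\beta}$ |
| $\beta=1$ (logistic: $c=\pi$) | $\log n/2c$ | $u_n(R)$, see (6) |

Table 1. First-order cut-offs for a fixed window and a fixed interval $I_n=[-R,R]$.

## 5. Proofs

We write $a,b$ for $a_n,b_n$ and take $n$ large. The constants $C,c'>0$ do not depend on $n$ and may change from line to line. Note that $b\to\infty$ if $\beta>1$, and $b=c$ if $\beta=1$.

**5.1. Tools.** Let $H^2$ be the Hardy space of the upper half-plane $\mathbb C_+$. It consists of the transforms $\phi^*$ of square integrable functions supported in $[0,\infty)$. It is stable under multiplication by bounded analytic functions. For $A\in H^2$, the function $A^\sharp(u)=\sup_{y>0}|A(u+iy)|$ satisfies $\|A^\sharp\|\le C\|A\|$. See Garnett (1981), Chapters I and II.

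Let $P_y$ be the Poisson kernel, and set
$$\mathcal DM(u)=\partial_y(P_y\star M)(u)\big|_{y=0}=\frac1\pi\int_0^\infty\frac{M(u+t)+M(u-t)-2M(u)}{t^2}dt.$$
If $\mathcal M$ is analytic in $\mathbb C_+$ with real part $T'y+P_y\star M$, we write its boundary values as $M-i\Theta$. Wherever $M$ is smooth, the Cauchy-Riemann equations give
$$\Theta'=T'+\mathcal DM.\tag{7}$$

The next three lemmas are proved in the Appendix.

**Lemma 5.1.** *Let $\omega$ be $C^1$, and let $S$ be real and $C^2$ near $\operatorname{supp}\omega$. Suppose that on this support $\omega,\omega',S',S''$ are bounded and $\inf S'>0$. Then, for $A,B\in H^2$ and an absolute constant $C$,*
$$\Big|\int\omega e^{iS}AB\Big|\le C\sup_{\operatorname{supp}\omega}\Big(\frac{|\omega'|}{S'}+\frac{|\omega S''|}{S'^2}\Big)\|A\|\|B\|.$$

**Lemma 5.2.** *For $0\le k<1$ there is a function $\mathfrak m_k$, analytic in $\mathbb C_+$ and continuous up to $\mathbb R$, with the following properties.*

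*(a) The function $m_k=\operatorname{Re}\mathfrak m_k|_{\mathbb R}$ is even and Lipschitz, with $0\le vm_k'(v)\le\beta$. It equals $|v|^\beta$ on $[-1,1]$ and $\ell(k)$ for $|v|\ge1/k$. In particular, $m_k(v)\le1+\beta\log|v|\le|v|^\beta$ for $|v|\ge1$.*

*(b) $\operatorname{Re}\mathfrak m_k(v+iy)=\tau(k)y+P_y\star m_k(v)$, and its derivative in $y$ is positive.*

*(c) $\tau(k)+\mathcal Dm_k=\chi_k$ for $0<|v|<1$, and $\operatorname{Im}\mathfrak m_k$ is constant on each of the two intervals $1<\pm v<1/k$.*

**Lemma 5.3.** *Let $a\to\infty$ and $b=ca^{\beta-1}$.*

*(a) Let $0<v_1<v_2\le1$. Suppose that $M$ has at most logarithmic growth, that $|M(u)|\le Cb(1+|u|)$ on $\mathbb R$, and that $|M^{(j)}(u)|\le C_jb(1+|u|)^{1-j}$ for $|u|<v_2a$ and all $j$. Then, for $|u|\le v_1a$,*
$$|(\mathcal DM)^{(j)}(u)|\le C_j'\,b(1+|u|)^{-j},\qquad j\ge1.\tag{8}$$
*If moreover $\beta=1$, $M\ge0$, and $M=Q$ on $[-a/2,a/2]$, then on the same interval*
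$$\mathcal DM(u)\ge c'\log\frac a{1+|u|}-C.\tag{9}$$

*(b) The function $e_a(v)=Q(av)/(ab)-|v|^\beta$ tends to $0$ uniformly on $[-1,1]$. Suppose that $E_a=\zeta e_a$ on $[-1,1]$ for a fixed smooth $\zeta$, and that $|E_a(v)|\le o(1)\log(2+|v|)$ on $\mathbb R$. Then $\mathcal DE_a\to0$ locally uniformly on $(-1,1)$ if $\beta>1$, and on $(-1,1)\setminus\{0\}$ if $\beta=1$.*

We also need two elementary inequalities. Let $h_0=h\mathbf 1_{[-T,T]}$. Comparing $h_0$ with the step function equal to $h(x_j)$ on $[x_j,x_j+T/n)$ gives
$$\Big|\,\|h_0\|-\sqrt{T/n}\,|\Phi f|\,\Big|\le\frac Tn\|h'\|\le\frac{CT}n\|f\|.\tag{10}$$
The laws of the data under $f$ and $-f$ are at total variation distance at most $|\Phi f|/\sigma$. By the parallelogram identity, for any estimator $\widetilde f$ and any bounded operator $\Pi$,
$$\max_\pm\mathbb E_{\pm f}\|\Pi(\widetilde f\mp f)\|^2\ge(1-|\Phi f|/\sigma)\,\|\Pi f\|^2.\tag{11}$$

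**5.2. Proofs of Section 3.** We first construct the weight.

**Lemma 5.4.** *Let $J\subset(-1,1)$ be compact, and suppose $\chi_\kappa>p>0$ on $J$. There are $\delta>0$ and functions $M=M_n$, each bounded together with all its derivatives, such that, with $X=T+\mathcal DM$:*

*(a) $0\le M\le\min(Q,(1-\delta)\Lambda)$ on $\mathbb R$, and $M=Q$ on $aJ\cup[-a/2,a/2]$.*

*(b) $\inf X>0$ and $\sup_{\mathbb R}|X'|/X^2\to0$.*

*(c) On $aJ$, the bounds (8) hold, $X\ge(1+\delta)pb$, and $(1+|u|)X(u)\to\infty$ uniformly.*

*(d) If $\beta=1$, then $|M''|\le C$ on $\mathbb R$, and $X\ge c'\log a$ for $|u|\le a^{3/4}$.*

*Proof.* Choose $1/2<v_0<v_1<1$ with $J\subset[-v_0,v_0]$. Choose a filter $\zeta$ equal to $1$ on $[-v_0,v_0]$ and supported in $(-v_1,v_1)$. Let $m=m_{k_n}$ and $\widetilde m=P_\epsilon\star m$, and set
$$M(av)=\zeta(v)Q(av)+(1-\delta)(1-\zeta(v))\,ab\,\widetilde m(v).$$
We take $\delta$ small, then $\epsilon$ small, then $n$ large.

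By Lemma 5.2(a), $|m(v+t)-m(v)|\le2\beta\log(1+|t|)$. Hence $\widetilde m-m\to0$ uniformly on $\mathbb R$ as $\epsilon\to0$. The convergence also holds in $C^2$ on compact subsets of $0<|v|<1$, where $m=|v|^\beta$. Both statements are uniform in $n$.

For $|v|\ge v_0$ we obtain
$$(1-\delta)ab\,\widetilde m(v)\le(1-\delta/2)ab|v|^\beta\le Q(av).$$
Moreover $ab\,\widetilde m\le\Lambda$ by (2), and $Q(av)\le(v_1^\beta+o(1))\Lambda$ for $|v|\le v_1$. This proves (a). Lemma 5.3(a) applies to $M$ and gives (8) for $|u|\le v_1a$. For $\beta=1$ it also gives (9). Together with the definition of $M$, this proves (d).

*The range $|v|\le v_1$.* Write
$$\frac{M(av)}{ab}=(1-\delta)m+\delta\zeta|v|^\beta+(1-\delta)(1-\zeta)(\widetilde m-m)+\zeta e_a.$$
The function $\mathcal D(\zeta|v|^\beta)$ is bounded below, because $|v|^\beta$ is convex. On $[-v_1,v_1]$, the image of the third term under $\mathcal D$ tends to $0$ with $\epsilon$. Using $T=b\tau(k_n)$ and Lemma 5.2(c), we get
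$$X(av)/b\ge(1-\delta)\chi_{k_n}(v)-C\delta+\mathcal D(\zeta e_a)(v),$$
where $C$ does not depend on $\delta$.

By Lemmas 2.1(ii) and 5.3(b), it follows that $X\ge c'b$ on $[-v_1a,v_1a]$ and $X\ge(1+\delta)pb$ on $aJ$. If $\beta=1$, we use this argument outside a small fixed neighborhood of $v=0$, and (9) inside it.

Thus $(1+|u|)X\to\infty$ uniformly on this range, since $b\to\infty$ if $\beta>1$, and by (d) if $\beta=1$. This proves (c). By (8), we also have $|X'|/X^2\le C/((1+|u|)X)\to0$ on this range.

*The range $|v|\ge v_1$.* Write $M(av)/(ab)=(1-\delta)\widetilde m+G$, where
$$G=\delta\zeta|v|^\beta+\zeta e_a+(1-\delta)\zeta(m-\widetilde m).$$
Let $\widetilde\chi(v)=\partial_y\operatorname{Re}\mathfrak m_{k_n}(v+i\epsilon)$. By Lemma 5.2(b),
$$X(av)/b=\delta\tau(k_n)+(1-\delta)\widetilde\chi(v)+\frac1\pi\int\frac{G(t)}{(t-v)^2}dt.$$
The function $\widetilde\chi$ is the restriction of a positive harmonic function on $\mathbb C_+$. Harnack's inequality gives $|\widetilde\chi'|\le2\widetilde\chi/\epsilon$.

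The function $G$ is supported in $\operatorname{supp}\zeta$ and is uniformly close to $\delta\zeta|v|^\beta$. So the integral is at least $c'/(1+v^2)$, and its derivative is at most $C/(1+v^2)$ in modulus. Therefore $X\ge\delta T_0$ and $|X'|\le CX/a$ on this range. This completes the proof of (b). □

*Proof of Theorem 3.1(i).* Choose $p>0$ such that $I\subset[-p,p]$ and $\chi_\kappa>p$ on $J=\operatorname{supp}\alpha$. Take $M$ from Lemma 5.4. Let $\mathcal M$ be analytic in $\mathbb C_+$ with real part $Ty+P_y\star M$, so that $\Theta'=X$. We first show that, for every $f\in\mathbb L^2(\mathbb R)$,
$$\|\Pi_nf\|\le\eta_n\|f\|+n^{-\delta/3}|\Phi f|,\qquad\eta_n\to0.\tag{12}$$

*Step 1: the two unobserved halves.* Write $h=h_-+h_0+h_+$, where $h_\pm$ is supported in $\pm x>T$. Since $e^{\mathcal M(z)+iTz}$ is bounded in $\mathbb C_+$, the functions $A=h_+^*e^{\mathcal M}$ and $B=\overline{h_-^*}e^{\mathcal M}$ belong to $H^2$. On $\mathbb R$,
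$$e^Mh^*=e^Mh_0^*+e^{i\Theta}A+e^{-i\Theta}\overline B.\tag{13}$$
Set $\Delta=n^{(1-\delta)/2}\|h_0\|$. By Lemma 5.4(a), $\|e^Mh^*\|\le C\|f\|$ and $\|e^Mh_0^*\|\le C\Delta$. By Lemmas 5.1 and 5.4(b), $|\int e^{2i\Theta}AB|\le\frac12\|A\|\|B\|$. Hence
$$\tfrac12(\|A\|^2+\|B\|^2)\le\|e^{i\Theta}A+e^{-i\Theta}\overline B\|^2\le C(\|f\|+\Delta)^2.\tag{14}$$

*Step 2: localization.* On $aJ$ we have $f^*=e^Mh^*/w$. Let $\phi$ have norm $1$ and support in $[-pb,pb]$. Both $e^{ipbu}\phi^*$ and $e^{ipbu}\overline{\phi^*}$ belong to $H^2$. Insert (13) into $\int\alpha(u/a)f^*\overline{\phi^*}\,du$, and conjugate the term containing $\overline B$. This yields
$$\|\Pi_nf\|\le C\Delta+C\mathcal N_n(\|A\|+\|B\|).\tag{15}$$
Here $\mathcal N_n$ is the supremum of $|\int\omega e^{iS}A_1B_1|$ over unit vectors $A_1,B_1\in H^2$, where $S=\Theta-pbu$ and $\omega$ is $\alpha(u/a)/w$ or its conjugate.

By Lemma 5.4(c), $S'\ge\delta X/(1+\delta)$ on $\operatorname{supp}\omega$. If $w$ is smooth, then $|\omega'|\le C/(1+|u|)$, and Lemmas 5.1 and 5.4 give $\mathcal N_n\to0$. In general, $1/w$ is a uniform limit of smooth functions that coincide with it for large $|u|$, so again $\mathcal N_n\to0$.

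By (10), $\Delta\le\sqrt T\,n^{-\delta/2}|\Phi f|+CTn^{-1/2}\|f\|$. With (14) and (15), this proves (12) with $\eta_n=C(\mathcal N_n+Tn^{-1/2})$.

*Step 3: if (A3) holds and $\alpha=1$ near $0$, then $\mathcal N_n=O(a^{-N})$ for all $N$.* The product $A_1B_1$ is integrable, and its inverse Fourier transform is bounded by $1/2\pi$ and supported in $[0,\infty)$. So, for any smooth $\omega_1$ supported in $aJ$,
$$\Big|\int\omega_1e^{iS}A_1B_1\Big|\le\int_0^\infty\Big|\int\omega_1(u)e^{iS(u)+iu\xi}du\Big|\,d\xi.$$
Suppose that $|\omega_1^{(j)}(u)|\le C_j\lambda(1+|u|)^{d-j}$ for all $j$. The phase has derivative at least $\delta pb+\xi$, and its higher derivatives obey (8). Integrating by parts $l\ge d+2$ times bounds the inner integral by $C\lambda(b+\xi)^{-l}$. Therefore
$$\Big|\int\omega_1e^{iS}A_1B_1\Big|\le C_l\,\lambda\, b^{1-l}.\tag{16}$$
If $\beta>1$, take $\omega_1=\omega$, $\lambda=1$ and $d=0$. Since $b$ is a positive power of $a$, the claim follows.

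If $\beta=1$, let $N\ge3$ and $Z(u)=\exp(-(u^2/a)^N)$. Inequality (16) applies to $\omega_1=\omega(1-Z)$ with $\lambda=a^{-N}$ and $d=2N$. The remaining part is $\omega Ze^{iS}=\alpha(u/a)\Xi(u)$, where
$$\Xi(z)=Z(z)\,e^{-\mathcal M(z)-ipbz}/g^*(\pm z)$$
is analytic in $\mathbb C_+$. The sign depends on the choice of $\omega$.

Fix $Y>0$ and let $0\le y\le Y$. We have $\partial_y^2\operatorname{Re}\mathcal M=-P_y\star M''$. By Lemma 5.4(a) and (d), for $|u|\le a^{3/4}$,
$$\operatorname{Re}\mathcal M(u+iy)\ge Q(u)+c'y\log a-C_Y.$$
Hence $|\Xi(u+iy)|\le C_Ya^{-c'y}$ there, by (A3). For $|u|\ge a^{3/4}$, we have $|Z(u+iy)|\le C_Ye^{-u^2/2}$ and $\operatorname{Re}\mathcal M\ge0$, so $|\Xi(u+iy)|\le C_Ye^{-|u|}$.

It follows that replacing $\alpha(u/a)$ by $1$ costs $O(e^{-c'a})$. Moving the line of integration to $\operatorname{Im}z=Y$ then gives $|\int\Xi A_1B_1|\le C_Ya^{-c'Y}$. As $Y$ is arbitrary, the claim holds.

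*Step 4: the risk.* The bias $e=f-\mathbb E\widehat f=\rho_n(\Phi^t\Phi+\rho_n)^{-1}f$ satisfies $\|e\|\le\|f\|$ and $|\Phi e|\le\sqrt{\rho_n}\|f\|$. The linear map $\vec y\mapsto\widehat f$ has norm at most $\rho_n^{-1/2}$. The squared Hilbert-Schmidt norm of $\Pi_n$ is at most $Cab\le C\log n$. Applying (12) to $e$, we obtain
$$\mathbb E\|\Pi_n(\widehat f-f)\|^2\le(\eta_n+n^{-\delta/3}\sqrt{\rho_n})^2\|f\|^2+C\sigma^2\rho_n^{-1}\log n.\tag{17}$$
Both assertions of (i) follow, since $\log a\sim\beta^{-1}\log\log n$. □

*Proof of Theorem 3.1(ii).*

*Step 1: a second weight.* Fix $\delta\in(0,1)$, and set $a'=(1+\delta)a$ and $b'=(1+\delta)^{\beta-1}b$. Let $E_0$ be the bounded harmonic function on $\mathbb C\setminus[-1,1]$ with boundary values $e_{a'}$. By the maximum principle, $\sup|E_0|\to0$. For $t\in[0,1)$, set
$$E(z)=E_0(z)+\frac t{a'b'}\log\big|z+\sqrt{z^2-1}\big|,$$
where $\sqrt{z^2-1}\sim z$ at infinity. Let $\mathcal M$ be analytic in $\mathbb C_+$ with real part $a'b'(\operatorname{Re}\mathfrak m_{k_n}+E)(z/a')$, and write its boundary values as $M-i\Theta$.

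Since $E(\bar z)=E(z)$, we have $\partial_yE=0$ on $\mathbb R\setminus[-1,1]$. With Lemma 5.2(c), this shows that $\Theta$ is constant on each of the intervals $a'<\pm u<a'/k_n$. The difference of the two constants is affine in $t$, with slope $\pm\pi$. We choose $t$, and the additive imaginary constant in $\mathcal M$, so that both constants lie in $\pi\mathbb Z$.

By (2), $a'b'\ell(k_n)=(1+\delta)^\beta\Lambda$. We thus have
$$\begin{cases}M=Q,&|u|\le a',\\ \sin\Theta=0,&a'<|u|<a'/k_n,\\ M\ge(1+\delta/2)\Lambda,&|u|\ge a'/k_n.\end{cases}\tag{18}$$
Moreover $b'\tau(k_n)\ge T$, so $e^{-\mathcal M(z)-iTz}$ is bounded in $\mathbb C_+$.

*Step 2: the correction.* Let $\psi\in\mathbb L^2(\mathbb R)$ be such that $M\le Q$ on $\operatorname{supp}\psi^*$. Then $G=\psi^*g^*e^{\mathcal M}$ has norm at most $C\|\psi\|$. Decompose it orthogonally as $G=G_++G_-$, with $G_+$ and $\overline{G_-}$ in $H^2$. Set
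$$\mu=e^{-\mathcal M}G_++\overline{e^{-\mathcal M}}\,G_-=\psi^*g^*-2ie^{-M}\sin\Theta\;G_-.$$
The first expression shows that $\mu$ is the Fourier transform of a function vanishing on $[-T,T]$. Define $f$ by
$$f^*=\psi^*-2i\,\mathbf 1_{[-a',a']}\,w^{-1}\sin\Theta\;G_-.$$
By (18), $f^*g^*-\mu$ vanishes for $|u|<a'/k_n$, and is at most $2n^{-1/2-\delta/4}|G_-|$ in modulus elsewhere. Hence $\|h_0\|\le Cn^{-1/2-\delta/4}\|\psi\|$. Using (10), we get
$$|\Phi f|\le Cn^{-\delta/4}\|\psi\|,\qquad\|f-\psi\|\le C\|G_-\|,\qquad\operatorname{supp}(f-\psi)^*\subset[-2a,2a].\tag{19}$$

*Step 3: two cases in which $G_-$ is small.*

*Case 1: $\psi^*$ is supported in $|u|\ge(1+\delta)a'$.* Put $v=u/a'$. On this set,
$$\frac{M-Q}{a'b'}\le1+\beta\log|v|+o(1)\log(2+|v|)-(1-o(1))|v|^\beta\le-c'.$$
Therefore
$$\|G_-\|\le\|G\|\le Ce^{-c'ab}\|\psi\|.\tag{20}$$

*Case 2: $\psi=\alpha_a\phi$, with $\phi$ supported in $[pb,\infty)$, and*
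$$|v|\le1+\delta/2,\qquad(1+\delta)^{\beta-1}\chi_\kappa\big(v/(1+\delta)\big)<p\qquad\text{for all }v\in\operatorname{supp}\alpha.\tag{21}$$
Here $G=\omega e^{iS}A$, where $\omega=\alpha(u/a)w$, $S=pbu-\Theta$ and $A=e^{-ipbu}\phi^*\in H^2$. If $\beta=1$, then (21) implies $0\notin\operatorname{supp}\alpha$.

By (7) and Lemmas 5.2(c) and 5.3(b), $\Theta'(u)=b'(\chi_\kappa(u/a')+o(1))$ on $\operatorname{supp}\omega$. So $S'\ge c'b$ there. Also $|S''|\le Cb/(1+|u|)$ by Lemma 5.3(a), and $b(1+|u|)\to\infty$ uniformly on $\operatorname{supp}\omega$.

Now $\|G_-\|$ is the supremum of $|\int GB|$ over unit vectors $B\in H^2$. Applying Lemma 5.1, after a uniform approximation of $w$ as above, gives $\|G_-\|\le o(1)\|\phi\|$, uniformly in $\phi$.

*Step 4: conclusion.* If $0\in I$, then $\operatorname{supp}\alpha$ avoids $[-1,1]$, and Case 1 applies for small $\delta$.

Otherwise we may assume $p=\min I>0$, because the reflection $x\mapsto-x$ preserves (A1), the window and (10). Then $\chi_\kappa<p$ on $\operatorname{supp}\alpha\cap[-1,1]$. Split $\alpha$ into two filters, supported in $|v|\le1+\delta/2$ and in $|v|\ge1+\delta/4$. For small $\delta$, the first satisfies (21), by continuity of $\chi_\kappa$ and since $\chi_\kappa(\pm1)=0$. The second falls under Case 1, used with a smaller value of $\delta$. Adding the two functions given by (19) and taking the real part proves (4).

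For the last assertion, we may assume that $\|\Pi_n\|$ stays away from $0$. Choose $\phi$ such that $\psi=\alpha_a\phi$ has norm $\|\Pi_n\|-o(1)$. The corresponding $f$ satisfies
$$\|\Pi_nf\|\ge\langle f,\psi\rangle=\|\Pi_n\|^2-o(1),\qquad\|f\|=\|\Pi_n\|+o(1).$$
Apply (11) to $f/\|f\|$. The null estimator gives the reverse inequality. □

**5.3. Proofs of Section 4.**

*Proof of Theorem 4.1.*

*Upper bound.* Let $v_*=v_\kappa(r)$. For $j\ge2$, choose a filter $\alpha^{(j)}$ supported in $(-v_*,v_*)$ and equal to $1$ for $|v|\le(1-1/j)v_*$. By Lemma 2.1(ii), there is $p>r$ such that $\chi_\kappa>p$ on its support. For large $n$, $I_n\subset[-pb,pb]$.

By (17) and Step 3 of the proof of Theorem 3.1(i), there is an increasing sequence $(n_j)$ such that, for $n\ge n_j$ and all $f$ and $\sigma$,
$$\mathbb E\|\mathbf 1_{I_n}\alpha_a^{(j)}(\widehat f-f)\|^2\le(\|f\|^2+\sigma^2)(\log n)^{-j}.$$
Use the estimator $\alpha_a^{(j)}\widehat f$ for $n_j\le n<n_{j+1}$. It does not depend on $s$, $L$ or $\sigma$. For $f\in W^s(L)$, we have $\|f\|^2\le L/2\pi$ and
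$$\|\alpha_a^{(j)}f-f\|^2\le\frac L{2\pi}\big((1-1/j)u_n\big)^{-2s}.$$
The triangle inequality gives the upper bound.

*Lower bound.* By symmetry and passage to subsequences, assume that the right endpoint $z_n$ of $I_n$ satisfies $z_n/b\to r$. Fix $v\in(v_*,2)$. The point $(r,v)$ lies outside the closed set $\Omega$. Choose a closed interval $I$ with $r$ in its interior, and a filter $\alpha$ supported in $[-2,2]$ and equal to $1$ near $\pm v$, such that $I\times\operatorname{supp}\alpha$ avoids $\Omega$.

Let $\phi_0$ be a fixed real smooth function supported in a short interval $[-\epsilon,0]$. Let $\phi$ be $\cos(avx)\phi_0(x-z_n)$, normalized in $\mathbb L^2$. It is supported in $I_n\cap bI$, and $\|\alpha_a\phi-\phi\|\to0$.

Take $f$ from (4). Then $\|f-\phi\|\to0$, $|\Phi f|\to0$, and $f^*$ is supported in $[-2a,2a]$. Since $\phi^*$ concentrates within distance $o(a)$ of $\pm av$,
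$$\int(1+u^2)^s|f^*|^2\sim2\pi(av)^{2s},\qquad\int_{I_n}f^2\to1.\tag{22}$$
Rescale $f$ so that the first integral equals $L$, and apply (11) with $\Pi=\mathbf 1_{I_n}$. The minimax risk is at least $(1-o(1))\frac L{2\pi}(av)^{-2s}$. Let $v\downarrow v_*$. □

*Proof of Theorem 4.2.* For the upper bound, use the preceding estimator on $I_n=[-b/\log b,\,b/\log b]$, and $0$ elsewhere. Here $r=0$, so $u_n=a$. The additional error is at most $L'^2(b/\log b)^{-2\nu}$, which is $o(a^{-2s})$.

For the lower bound, fix $v\in(1,2)$ and a nonzero real even $\varphi\in C_c^\infty$. Set $\psi^*(u)=\varphi(u-av)+\varphi(u+av)$, with $\varphi$ normalized so that $\|\psi\|=1$. By (19) and (20), there is a real $f$ such that
$$|\Phi f|\to0,\qquad\|f-\psi\|\le Ce^{-c'ab},\qquad\operatorname{supp}f^*\subset[-2a,2a].$$

It remains to meet the moment condition. Let $\varrho$ be a fixed even smooth probability density on $[-1,1]$, rescaled to $[-a^{-\beta},a^{-\beta}]$. Set
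$$f_1^*(u)=\int\varrho(t)\frac{g^*(u-t)}{g^*(u)}f^*(u-t)\,dt.$$
Then $f_1$ is real and $f_1\star g=\varrho^*\cdot(f\star g)$. Hence $|\Phi f_1|\le|\Phi f|$.

All derivatives of $\log g^*$ are $O(a^{\beta-1})$ on $[-3a,3a]$. So the ratio in the integral is $1+O(1/a)$, and its derivatives in $u$ are $O(1/a)$. The contribution of $\psi$ to $f_1^*$ is therefore $\psi^*+o(1)$ in $\mathbb L^2$, and the same holds for its first $\nu$ derivatives. For the contribution of $f-\psi$, put the derivatives on $\varrho$ and $1/g^*$. This gives the bound $O(a^Ce^{-c'ab})=o(1)$.

Thus $\|f_1-\psi\|\to0$ and $\|x^\nu f_1\|=O(1)$, and the first relation in (22) holds for $f_1$. Rescale $f_1$ as before. The scaling factor tends to $0$, so the moment condition holds for large $n$. Apply (11) with $\Pi$ the identity, and let $v\downarrow1$. □

## Appendix A. Proof of technical lemmas

*Proof of Lemma 5.1.* Set
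$$V(u,y)=\omega(u)e^{iS(u)-yS'(u)},\qquad \mathcal I(y)=\int V(u,y)\,(AB)(u+iy)\,du.$$
A direct computation gives $(\partial_u+i\partial_y)V=(\omega'-y\omega S'')e^{iS-yS'}$. For $y>0$, the function $AB$ and its derivative are integrable on the line $\operatorname{Im}z=y$. Using analyticity and integrating by parts in $u$, we get
$$\mathcal I'(y)=-i\int(\omega'-y\omega S'')\,e^{iS-yS'}\,(AB)(u+iy)\,du.$$
As $y\to0$, $\mathcal I(y)$ tends to the integral in the lemma. As $y\to\infty$, it tends to $0$. Integrating in $y$ gives
$$\Big|\int\omega e^{iS}AB\Big|\le\int\Big(\frac{|\omega'|}{S'}+\frac{|\omega S''|}{S'^2}\Big)A^\sharp B^\sharp\,du.$$
We conclude by the Cauchy-Schwarz inequality and the bounds on $A^\sharp$ and $B^\sharp$. □

*Proof of Lemma 5.2.* Take the branch $\sqrt{z^2-1}\sim z$ and the principal branch of $\sqrt{1-k^2z^2}$. Define
$$F_k(z)=\frac{2\beta}\pi\sqrt{z^2-1}\sqrt{1-k^2z^2}\int_0^1\frac{q_k(t)}{z^2-t^2}\frac{dt}{\sqrt{1-t^2}},\qquad\mathfrak m_k(z)=\int_0^zF_k.$$
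Since $F_k(-\bar z)=-\overline{F_k(z)}$, it suffices to consider $\operatorname{Re}z\ge0$. We use the identity
$$\frac2\pi\int_0^1\frac{dt}{(z^2-t^2)\sqrt{1-t^2}}=\frac1{z\sqrt{z^2-1}}.\tag{23}$$

Let $v=\min(|z|,1)$. Subtract $q_k(v)$ from $q_k(t)$ in the integral, and compensate using (23). For $0\le t\le1$,
$$|q_k(t)-q_k(v)|\le C(t+v)^{\beta-2}|z^2-t^2|.$$
Hence $F_k$ is bounded on bounded subsets of $\mathbb C_+$, except for a logarithmic singularity at $0$ when $\beta=1$. The same computation gives
$$F_k(v+i0)=\beta v^{\beta-1}-i\chi_k(v),\qquad0<v<1.$$

On $(1,1/k)$, $F_k$ is positive. There $\sqrt{1-k^2v^2}\,q_k(t)\le1$, so (23) gives $F_k(v)\le\beta/v$. On $(1/k,\infty)$, the boundary values of $iF_k$ are positive. Since $\ell(k)=1+\int_1^{1/k}F_k$, this proves (a) and the second part of (c).

At infinity, $F_k=-i\tau(k)+O(1/|z|)$. So $\operatorname{Re}\mathfrak m_k-\tau(k)y$ has at most logarithmic growth, and equals the Poisson integral of $m_k$. Finally, $\partial_y\operatorname{Re}\mathfrak m_k=-\operatorname{Im}F_k$. Its boundary values are nonnegative, and equal $\chi_k>0$ on $(-1,1)$, because $q_k$ increases on $[0,1]$. The Phragmén-Lindelöf principle shows that it is positive in $\mathbb C_+$. This proves (b) and (c). □

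*Proof of Lemma 2.1.* (i) The assertions on $\tau$ follow from its definition and from $\gamma_\beta=\frac{2\beta}\pi\int_0^1t^\beta(1-t^2)^{-1/2}dt$.

For $t<1<v$, the ratio $(1-k^2v^2)/(1-k^2t^2)$ decreases with $k$. Hence so does $\ell(k)=1+\int_1^{1/k}F_k$. We have $0\le vF_k(v)\le\beta$ on $(1,1/k)$, and $vF_k(v)\to\gamma_\beta$ when $v\to\infty$ and $kv\to0$. This gives the continuity, the limits and the asymptotics of $\ell$.

(ii) The difference quotient in $\chi_k$ is positive and at most $C(t+|v|)^{\beta-2}$, locally uniformly in $k$. Continuity follows by dominated convergence, and by Fatou's lemma at $v=0$ when $\beta=1$.

For uniqueness, consider $W=\beta m_k-vm_k'$. By Lemma 5.2(a), $W$ is even, vanishes on $[-1,1]$, and is nonnegative and not identically zero outside. So on $(-1,1)$,
$$\mathcal DW(v)=\frac1\pi\int_{|t|>1}\frac{W(t)}{(t-v)^2}dt$$
is even with positive second derivative. Its derivative is therefore positive on $(0,1)$.

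Differentiating the identity $\mathcal D[m_k(\lambda\,\cdot)](v)=\lambda\,\mathcal Dm_k(\lambda v)$ at $\lambda=1$ gives $\mathcal DW=(\beta-1)(\chi_k-\tau(k))-v\chi_k'$. Hence
$$(\beta-2)\chi_k'-v\chi_k''>0\quad\text{on }(0,1).$$
Every critical point of $\chi_k$ in $(0,1)$ is thus a strict local maximum. So $\chi_k$ decreases strictly to $0$, possibly after an initial increase, and uniqueness follows.

(iii) The substitution $z^2=(1-t^2)/(1-k^2t^2)$ gives $t\,dt/R_k(t)=-dz/(1-k^2z^2)$. This yields the formula for $\tau$, and
$$F_k(v)=\frac2\pi\arctan\sqrt{\frac{1-k^2v^2}{v^2-1}},\qquad1<v<1/k.$$
Analytic continuation through $\mathbb C_+$ gives $\chi_k$. Since $vF_k'(v)=-2/(\pi R_k(v))$, integration by parts gives $\ell(k)=\frac2\pi\int_1^{1/k}dv/R_k(v)=\frac2\pi\mathbf K(\sqrt{1-k^2})$. □

*Proof of Lemma 5.3.* (a) Fix $|u|\le v_1a$. Let $d=\epsilon(1+|u|)$, with $\epsilon\le1/2$ fixed and so small that $[u-d,u+d]\subset(-v_2a,v_2a)$. Using a smooth cut-off at scale $d$, write $M=M_1+M_2$, where $M_1$ is supported in this interval and $M_2$ vanishes on $[u-d/2,u+d/2]$.

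For all $j\ge0$ we have $|M_1^{(j)}|\le C_jbd^{1-j}$. Hence
$$|(\mathcal DM_1)^{(j)}|\le C\big(d\,\|M_1^{(j+2)}\|_\infty+d^{-1}\|M_1^{(j)}\|_\infty\big)\le Cbd^{-j}.$$
For the other part,
$$(\mathcal DM_2)^{(j)}(u)=\frac{(j+1)!}\pi\int\frac{M_2(t)}{(t-u)^{j+2}}dt,\qquad|M_2(t)|\le Cb|t-u|.$$
This proves (8).

For (9), take $j=0$. The first part is bounded, and $M_2\ge0$. The range $2(1+|u|)\le t\le a/2$, on which $M_2=Q$, contributes at least $c'\log(a/(1+|u|))-C$.

(b) Uniform convergence of $e_a$ follows from $Q(u)\sim c|u|^\beta$. By (A1), all derivatives of $e_a$ are bounded away from $v=0$, uniformly in $a$. Hence $e_a\to0$ in $C^2$ there.

If $\beta>1$, we also have $e_a'(0)=0$ and $|e_a''(v)|\le C(1+|v|^{\beta-2})$ for $0<|v|\le1$. So $e_a'$ is bounded in a Hölder norm, and by interpolation $e_a\to0$ in $C^{1,\gamma}[-1,1]$ for some $\gamma>0$.

In the integral defining $\mathcal DE_a$, these local convergences control small $t$. The bound $|E_a(v)|\le o(1)\log(2+|v|)$ controls the rest. □
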